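# A Short Proof of the Limit Theorem for ML-Augmented Linear Regression

Claude

*Autonomous unpublished manuscript*

Consider least squares in which one regressor is a cross-fitted machine-learning prediction. For iid data, a prediction that converges in mean square, and suitable moment and rank conditions, Ludwig, Mullainathan and Spiess (2019, Online Appendix, Proposition 3; henceforth LMS) show that the estimator is consistent. They also obtain normal limits in two cases with additional orthogonality. This note proves all three claims, under the same assumptions, from a single identity. The only limit theorems used are the iid law of large numbers (LLN), the iid central limit theorem (CLT) and Slutsky's lemma.

Each observation has an outcome $y\in\mathbb R$, covariates $z^0\in\mathbb R^\ell$ and $z^*\in\mathbb R^m$, and features $z$. The prediction for observation $i$ is $\hat f_i(z_i)\in\mathbb R$, and $f$ is a fixed function that it approximates. Put

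$$
v=\begin{pmatrix}z^0\\ z^*\\ f(z)\end{pmatrix},\qquad
\Delta_i=\hat f_i(z_i)-f(z_i),\qquad
\hat v_i=v_i+e\Delta_i,
$$

where $e$ is the last unit vector of $\mathbb R^{\ell+m+1}$. Denote sample averages by $\langle a\rangle=\frac1n\sum_{i=1}^n a_i$, and let

$$
H=\mathbb E[vv'],\qquad J=\mathbb E[\varepsilon^2vv'],\qquad \hat H=\langle\hat v\hat v'\rangle,
$$

with $\varepsilon$ the regression error of Assumption 1 below. The OLS estimator $\hat\delta=(\hat\alpha',\hat\beta',\hat\gamma)'$ solves the normal equations $\hat H\hat\delta=\langle\hat vy\rangle$. If $\hat H$ is singular, take the solution of least norm.

Throughout, $\mathbb E$ integrates over one fresh draw from the population with all fitted functions held fixed, and $\mathbb E_n$ integrates over the sample and its partition into folds. The symbols $o_p$ and $O_p$ refer to the latter distribution as $n\to\infty$. The assumptions are those of LMS and keep their numbering.

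**Assumption 1 (Sampling).** The vectors $(z_i^0,z_i^*,z_i,\varepsilon_i)$ are iid with a law $P$ that does not depend on $n$, and $\mathbb E[\varepsilon]=0$, $\mathbb E[v\varepsilon]=0$. Outcomes are $y_i=v_i'\delta_n+\varepsilon_i$, where $\delta_n=(\alpha_n',\beta_n',\gamma_n)'\to\delta_\infty$.

**Assumption 2 (Fitting).** For a fixed $K$, the indices are split at random, independently of the data, into folds $I_1,\dots,I_K$ with $\big||I_k|-n/K\big|<1$. All $i\in I_k$ use the same function $\hat f_i=\hat f^k$, which is computed from the observations outside $I_k$.

**Assumption 3 (Convergence).** For each $k$, the error $\Delta^k=\hat f^k(z)-f(z)$ at a fresh draw satisfies $\mathbb E_n\mathbb E[(\Delta^k)^2]\to0$.

**Assumption 4 (Moments).** Both $\varepsilon$ and $v$ have finite fourth moments. There is a function $g$ such that $(\Delta^k)^2\le g(z)$ almost surely for all $n$ and $k$, and
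$$\mathbb E\big[g(z)\,(1+\varepsilon^2+\|z^0\|^2+\|z^*\|^2)\big]<\infty.$$

Two facts about the fitting error are needed. Both are familiar and also underlie the proof in LMS. The conditioning argument is the usual one for cross-fitting (Chernozhukov et al., 2018; Kennedy, 2022, Lemma 1).

**Proposition 1 (Fitting error).** *Let Assumptions 1–4 hold.*

*a. The quantities $\langle\varepsilon\Delta\rangle$, $\langle\hat v\Delta\rangle$ and $\hat H-H$ are $o_p(1)$.*

*b. Let $x$ be $\varepsilon$ or a coordinate of $z^*$. If $\mathbb E[x\hat f^k(z)]=0$ almost surely for all $n$ and $k$, then $\mathbb E[xf(z)]=0$ and $\sqrt n\langle x\Delta\rangle=o_p(1)$.*

*Proof.* Conditionally on the partition and on the data outside $I_k$, the function $\hat f^k$ is fixed and the observations in $I_k$ are iid from $P$.

a. This conditioning gives $\mathbb E_n\langle\Delta^2\rangle\le\sum_k\mathbb E_n\mathbb E[(\Delta^k)^2]\to0$, so $\langle\Delta^2\rangle=o_p(1)$. By Cauchy–Schwarz and the LLN, $\langle\varepsilon\Delta\rangle$ and $\langle v\Delta\rangle$ are $o_p(1)$ too. Substituting $\hat v=v+e\Delta$ yields $\langle\hat v\Delta\rangle=o_p(1)$ and $\hat H=\langle vv'\rangle+o_p(1)=H+o_p(1)$.

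b. For every $M>0$,

$$
x^2(\Delta^k)^2\le M(\Delta^k)^2+x^2g(z)\,\mathbf 1\{x^2>M\}. \tag{1}
$$

Take expectations, let $n\to\infty$, and then let $M\to\infty$. Since $\mathbb E[x^2g(z)]<\infty$, this shows that $r_{n,k}:=\mathbb E_n\mathbb E[x^2(\Delta^k)^2]\to0$.

By hypothesis, $\mathbb E[x\Delta^k]$ almost surely equals the constant $-\mathbb E[xf(z)]$. The square of this constant is at most $r_{n,k}$ for every $n$, so the constant is zero. The terms $x_i\Delta_i$, $i\in I_k$, are therefore conditionally independent and centered, and

$$
\mathbb E_n\Big[\Big(\frac1{\sqrt n}\sum_{i\in I_k}x_i\Delta_i\Big)^2\Big]\le r_{n,k}\to0 .
$$

Each of the $K$ folds thus contributes $o_p(1)$ to $\sqrt n\langle x\Delta\rangle$. ∎

To pass from sample moments to coefficients requires a rank condition.

**Assumption 5 (No collinearity).** The matrix $H$ is nonsingular.

The next statement is the theorem of LMS. In it, $A$ is the $m\times(\ell+m+1)$ selection matrix with $A\hat\delta=\hat\beta$.

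**Proposition 2 (Limit theorem for ML-augmented regression).** *Let Assumptions 1–5 hold.*

1. *The estimator is consistent: $\hat\delta\xrightarrow{p}\delta_\infty$.*

2. *Suppose that $\sqrt n\,\gamma_n$ is bounded and that $\mathbb E[\varepsilon\hat f^k(z)]=0$ almost surely for all $n$ and $k$. Then*
$$\sqrt n(\hat\delta-\delta_n)\xrightarrow{d}\mathcal N(0,H^{-1}JH^{-1}).$$

3. *Suppose that $\mathbb E[z^*(z^0)']=0$ and that $\mathbb E[z^*\hat f^k(z)]=0$ almost surely for all $n$ and $k$. Then*
$$\sqrt n(\hat\beta-\beta_n)\xrightarrow{d}\mathcal N(0,AH^{-1}JH^{-1}A').$$

*Proof.* Let $u=\hat\delta-\delta_n$. Because $y_i-\hat v_i'\delta_n=\varepsilon_i-\gamma_n\Delta_i$, the normal equations read

$$
\hat Hu=\langle v\varepsilon\rangle+e\langle\varepsilon\Delta\rangle-\gamma_n\langle\hat v\Delta\rangle. \tag{2}
$$

By the CLT, $S_n:=\sqrt n\langle v\varepsilon\rangle\xrightarrow{d}\mathcal N(0,J)$.

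1. By Proposition 1a, the right side of (2) is $o_p(1)$ and $\hat H\xrightarrow{p}H$. As $H$ is nonsingular, $u=o_p(1)$. The claim follows from $\delta_n\to\delta_\infty$.

2. Multiply (2) by $\sqrt n$. The second term on the right is then $o_p(1)$ by Proposition 1b, and the third is $O(1)\,o_p(1)$ by Proposition 1a. Hence $\sqrt n\,u=H^{-1}S_n+o_p(1)$.

3. Proposition 1b gives $\mathbb E[z^*f(z)]=0$ and $\sqrt n\langle z^*\Delta\rangle=o_p(1)$. Since $Ae=0$ and $A\hat v=z^*$, multiplying (2) by $\sqrt nA$ leaves
$$
\sqrt n\,A\hat Hu=AS_n+o_p(1).
$$
Here $\hat H$ may be replaced by $H$. Indeed, $u=o_p(1)$ by part 1, while Chebyshev's inequality and $\mathbb E\|v\|^4<\infty$ give
$$
\sqrt n\,A(\hat H-H)=\sqrt n\big(\langle z^*v'\rangle-\mathbb E[z^*v']\big)+\sqrt n\langle z^*\Delta\rangle e'=O_p(1). \tag{3}
$$
Finally, $z^*$ is orthogonal to $z^0$ and to $f(z)$, so $AH=H_*A$ with $H_*=\mathbb E[z^*(z^*)']$. This matrix is nonsingular, being a diagonal block of the positive definite $H$. Therefore
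$$
\sqrt n(\hat\beta-\beta_n)=\sqrt n\,Au=H_*^{-1}AS_n+o_p(1)=AH^{-1}S_n+o_p(1).
$$

In parts 2 and 3, Slutsky's lemma gives the stated limits. ∎

The theorem is now proved. LMS supplement it with consistency of the heteroscedasticity-robust variance estimator (their Remark 1), which also has a short proof.

**Remark 1 (Robust standard errors).** *Let $\hat\varepsilon_i=y_i-\hat v_i'\hat\delta$ and $\hat J=\langle\hat\varepsilon^2\hat v\hat v'\rangle$. If Assumptions 1–5 hold and $\mathbb E[g(z)^2]<\infty$, then $\hat J\xrightarrow{p}J$, and hence $\hat H^{-1}\hat J\hat H^{-1}\xrightarrow{p}H^{-1}JH^{-1}$.*

*Proof.* Write $\|a\|_q=\langle\|a\|^q\rangle^{1/q}$. Inequality (1) with $x^2=g(z)$ gives $\mathbb E_n\mathbb E[(\Delta^k)^4]\le\mathbb E_n\mathbb E[g(z)(\Delta^k)^2]\to0$, so $\|\Delta\|_4=o_p(1)$. Since $\hat\varepsilon=\varepsilon-v'u-\hat\gamma\Delta$, the triangle inequality and Cauchy–Schwarz yield

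$$
\rho:=\|\hat v\hat\varepsilon-v\varepsilon\|_2\le\|\Delta\|_4\|\varepsilon\|_4+\|\hat v\|_4\big(\|v\|_4\|u\|+|\hat\gamma|\,\|\Delta\|_4\big)=o_p(1).
$$

Hence $\|\hat J-\langle\varepsilon^2vv'\rangle\|\le\rho\,(\rho+2\|v\varepsilon\|_2)=o_p(1)$, and $\langle\varepsilon^2vv'\rangle\xrightarrow{p}J$ by the LLN. ∎

**Remark 2 (Relation to earlier proofs).** The only earlier proof of the full statement that I know is that of LMS. They first prove a separate normality result for linear transformations of the score, with a case distinction and a four-term expansion. For part 3 they then invert $\hat H$ in blocks, derive a further normal limit for the off-diagonal block, and control a remainder that contains an inverse Schur complement and is scaled by $n^{3/2}$.

Parts 1 and 2 above are a condensed form of their reasoning. The main change is in part 3, where the rows belonging to $z^*$ are selected *before* anything is inverted. In those rows the prediction error enters only through $\langle z^*\Delta\rangle$. The separate normality result, the block inverse, the further normal limit and the Schur remainder are then all unnecessary, and the second-moment bound (3) suffices.

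The reason (3) suffices is classical in the analysis of covariance: a covariate imbalance of order $n^{-1/2}$, multiplied by a vanishing coefficient error, is negligible (see Yang and Tsiatis, 2001; Lin, 2013). Regression on fitted predictions is also studied by Guo et al. (2021), Cohen and Fogarty (2022) and Kakehi (2026). Their main results concern a randomized binary treatment and do not cover all of Proposition 2. Guo et al. are closest in setting. They assume $L^4$ convergence of the prediction and compare the estimator with a random population coefficient defined by the fitted functions. The proof above needs no such intermediate coefficient.
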